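# The Price of Determinism in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinism is the standard structural condition for exact *maximum a posteriori* (MAP) inference in probabilistic circuits. It is widely believed to cost likelihood, but earlier separations force only a constant number of bits of loss in total. We show that the loss can be nearly maximal. We construct polynomial-size circuits on $n$ variables that predict $\Omega(n)$ query bits from evidence with total log-loss at most $\log_2 n$. On the same task, every deterministic circuit of size $2^{cn}$ pays at least $1-\varepsilon$ bits per query variable, where a coin flip pays one. The bound needs no complexity assumption. We also locate the point at which this effect begins. Our hard circuit is a mixture of $n/\log_2 n$ structured circuits. In contrast, every polynomial-size mixture of $o(n/\log^2 n)$ structured circuits can be made deterministic, with polynomial overhead and a loss of $\varepsilon$ bits per variable, by compiling a best arm identification procedure into the circuit.

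## 1 Introduction

How much likelihood does a probabilistic circuit give up when we make its mode easy to compute? Smooth and decomposable probabilistic circuits (PCs) support marginalization and sampling in linear time (Choi et al., 2020), but MAP inference in them is NP-hard even to approximate (Conaty et al., 2017). The usual remedy is *determinism*, which requires the children of every sum node to have disjoint supports. In a deterministic PC, the most probable completion of any evidence can be found in linear time (Chan and Darwiche, 2006).

Practitioners often decline this remedy because deterministic circuits seem to fit data less well. Shorvon, Mallmann-Trenn and Watson (2026) develop probably approximately correct (PAC) MAP solvers for this reason. They keep the unrestricted circuit and accept a sampling cost exponential in the min-entropy of the query. They also note that the case against determinism rests on experiments rather than theorems.

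The existing theorems leave the matter open. Determinism can make exact representation exponentially more expensive (Bova et al., 2016; Choi and Darwiche, 2017), and the gap survives a small error in total variation (Leland and Choi, 2025). However, models are trained and compared by log-likelihood per variable. On that scale, these results are consistent with determinism being free.

We show that it is not free, and we identify a cause. Latent variables alone are harmless, and so is a moderate number of conflicting ways to decompose the variables. The loss appears when the number of decompositions approaches the number of variables.

We make three contributions. (1) We prove that deterministic circuits of size $2^{\Omega(n)}$ can be barely better than uniform guessing on a prediction task that a polynomial-size PC solves almost perfectly. To our knowledge, this is the first separation of the two classes in log-likelihood per variable. (2) We give a PAC algorithm that makes a mixture of few structured circuits deterministic, with a guarantee for every data distribution. (3) We locate the transition between the two regimes to within one logarithmic factor.

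Sect. 2 gives definitions and reviews earlier work. Sect. 3 presents the results, Sect. 4 discusses their limits, and Sect. 5 concludes.

## 2 Background

Let $\mathbf Z$ be a set of $n\ge2$ binary variables, and let $U$ be the uniform distribution on their assignments. We write $\mathbf z_Y$ for the restriction of $\mathbf z$ to $Y\subseteq\mathbf Z$, and $p(\mathbf z_Y)$ for the corresponding marginal of a pmf $p$. The *log-loss* of $p$ on a data distribution $D$ is
$$\mathcal L_D(p):=\mathbb E_{\mathbf z\sim D}[-\log_2p(\mathbf z)].$$
Thus $\mathrm{KL}(p\,\|\,\tilde p)=\mathcal L_p(\tilde p)-\mathcal L_p(p)$. If $\mathbf Z$ is partitioned into evidence $\mathbf E$ and queries $\mathbf Q$, the *conditional log-loss* is $\mathbb E_D[-\log_2p(\mathbf q\mid\mathbf e)]$. We set $p(\mathbf q\mid\mathbf e)=0$ when $p(\mathbf e)=0$.

**Circuits.** A PC is a rooted acyclic graph in which each node computes a pmf on a set of variables, called its *scope*. Leaves are univariate. A sum node takes a convex combination of children with equal scopes, and a product node multiplies children with disjoint scopes. All our circuits are therefore smooth and decomposable. The *size* is the number of nodes plus edges. A PC is *deterministic* if, on every assignment, each sum node has at most one nonzero child.

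A *vtree* is a full binary tree whose leaves are the variables. A PC is *structured* if, for some vtree, every product node has two children whose scopes are the leaf sets of sibling vtree nodes. A *$K$-mixture* is a convex combination of $K$ structured circuits, each with its own vtree. Hidden Markov models and hidden Chow–Liu trees (Liu and Van den Broeck, 2021) have $K=1$. In random sum-product networks (Peharz et al., 2019), $K$ is the number of repetitions. We do not require deterministic circuits to be structured.

**Separations.** Sauerhoff (2003) studied the disjunction of a test on the rows of a matrix and a test on its columns. Bova et al. (2016) used this function to separate deterministic from general decomposable logical circuits. The closest result to ours is due to Leland and Choi (2025). They turn the same function into a linear-size PC on $n$ variables, and show that deterministic circuits need size $2^{\Omega(\sqrt n)}$ to come within total variation distance about $1/16$. By Pinsker's inequality, this forces a KL divergence of $\Omega(1)$.

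Other related lower bounds concern approximation of Boolean functions (de Colnet and Mengel, 2020) and the number of variable partitions in a communication protocol (Ďuriš et al., 2004).

**Bandits.** Pulling each of $K$ arms $\mathcal O(\varepsilon^{-2}\log(K/\delta))$ times identifies an $\varepsilon$-optimal arm with probability $1-\delta$ (Even-Dar et al., 2006). Shorvon et al. (2026) take the arms to be assignments and run a bandit at query time. Our arms are decompositions, and the bandit becomes part of the model.

## 3 The Price of Determinism

We first treat mixtures with few components, and then show that the restriction is necessary. All proofs are in Appx. A.

### 3.1 Few decompositions

**One vtree.** A structured circuit of size $s$ passes at most $\log_2s$ bits across each edge of its vtree. A standard block coding argument therefore replaces it with a product of small tables.

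**Lemma 1** (Blocking). *Let $p$ be a structured circuit of size at most $s$, and let $B\le n$ be a positive integer. In $2^B\mathrm{poly}(s)$ arithmetic operations, one can find a partition of $\mathbf Z$ into $m\le3n/B$ blocks $Y_\ell$ of size at most $B$, and pmfs $\rho_\ell\ge2^{-|Y_\ell|-1}$ on these blocks, such that*
$$\prod_\ell\rho_\ell(\mathbf z_{Y_\ell})\ \ge\ (2s)^{-m}p(\mathbf z)\qquad\text{for all }\mathbf z.$$

A product of tables is a deterministic circuit, so this settles $K=1$. For larger $K$ we get $K$ products over unrelated partitions, and their supports overlap.

**Several vtrees.** We need to assign each input to one component that gives it nearly the largest probability. Treat component $j$ as an arm, and let a pull reveal the log-loss on a random block of its partition. The circuit will read the pulled blocks, select an arm, and use that arm to model the remaining variables.

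A decomposable circuit can read each variable only once, and pulls of different arms may share variables. Alg. 1 handles this by scoring each arm on a marginal that omits every variable pulled by another arm.

---

**Algorithm 1** PAC determinization

**Input:** $K$-mixture of size $s$ with components $p_1,\dots,p_K$, tolerance $\varepsilon$, level $\delta$
**Output:** Deterministic circuit $\tilde p$

1. Set $B=\lceil9\varepsilon^{-1}\log_2(4s)\rceil$, $T=\lceil648\,\varepsilon^{-2}\ln(2K/\delta)\rceil$ and $m=\lfloor3n/B\rfloor$.
2. Apply Lemma 1 to each $p_j$ to get blocks $Y_{j\ell}$ and pmfs $\rho_{j\ell}$. Pad with empty blocks so that $\ell$ ranges over $[m]$.
3. For each $j$, draw $\ell_{j1},\dots,\ell_{jT}$ independently and uniformly from $[m]$.
4. Let $W$ be the union of all drawn blocks, and $W_{-j}$ the union of those drawn for arms other than $j$.
5. Define the costs $c_{j\ell}(\mathbf z)=\big\lceil\,|Y_{j\ell}\cap W_{-j}|-\log_2\rho_{j\ell}(\mathbf z_{Y_{j\ell}\setminus W_{-j}})\big\rceil$.
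6. Let $\hat\jmath=\hat\jmath(\mathbf z)$ be the first arm minimizing the score $\sum_{i=1}^Tc_{j\ell_{ji}}(\mathbf z)$.
7. Return a circuit for $\tilde p(\mathbf z)=2^{-|W|}\prod_\ell\rho_{\hat\jmath\ell}(\mathbf z_{Y_{\hat\jmath\ell}\setminus W})$.

---

**Theorem 1** (PAC determinization). *There is an absolute constant $c_0>0$ with the following property. Let $p$ be a $K$-mixture of size $s$, and let $\varepsilon,\delta\in(0,1)$ satisfy*
$$K\,\log_2(2K/\delta)\,\log_2s\ \le\ c_0\,\varepsilon^4n.$$
*Then:*

*(a) Alg. 1 always returns a deterministic PC. Its size and the number of operations needed to build it are $s^{\mathcal O(1/\varepsilon)}$.*

*(b) For every $\mathbf z$, $\ \Pr\big(\tilde p(\mathbf z)\ge2^{-\varepsilon n}p(\mathbf z)\big)\ge1-\delta$.*

*(c) For every data distribution $D$, $\ \mathbb E[\mathcal L_D(\tilde p)]\le\mathcal L_D(p)+(\varepsilon+2\delta)n$.*

Randomness is used only while building the circuit. Afterwards, marginals and most probable completions under $\tilde p$ are exact and take linear time. Part (c) does not assume that the data come from $p$, so it applies to any fixed test set.

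### 3.2 Many decompositions

Alg. 1 spends variables on exploration, and they run out when $K\log s$ approaches $n$. One might hope to do better, since a deterministic circuit can guess a component and then verify the guess. Our main result shows that no construction works beyond this point.

The hard model has uniform evidence and a uniform hidden index $j\in[K]$. Index $j$ selects disjoint blocks $Y_{j1},\dots,Y_{jm}$ of evidence variables. The $\ell$th group of query bits is
$$\mathbf q_\ell=F(\mathbf e_{Y_{j\ell}})\oplus w_{j\ell},\tag{1}$$
where $F$ is a fixed lookup table and $w_{j\ell}$ is a fixed mask.

**Theorem 2** (Price of determinism). *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all sufficiently large $n$ and all integers $K$ with $C\le K\le n/\log_2n$. There is a $K$-mixture $p$ of size at most $2^{Cn/K}$ on $\mathbf Z=\mathbf E\cup\mathbf Q$, with $r:=|\mathbf Q|\ge cn$, such that:*

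*(a) For every $\mathbf e$, the pmf $p(\cdot\mid\mathbf e)$ has at most $K$ atoms. Hence $\mathbb E_p[-\log_2p(\mathbf q\mid\mathbf e)]\le\log_2K$.*

*(b) Every deterministic PC $\tilde p$ of size at most $2^{cn}$ satisfies*
$$\mathbb E_p[-\log_2\tilde p(\mathbf q\mid\mathbf e)]\ \ge\ (1-\varepsilon)\,r.$$

*(c) Every such $\tilde p$ is at total variation distance at least $1-\varepsilon$ from $p$, and*
$$\mathrm{KL}(p\,\|\,\tilde p)\ge(1-\varepsilon)r-\log_2K,\qquad\text{whereas}\qquad\mathrm{KL}(p\,\|\,U)\le r.$$

At $K=\lfloor n/\log_2n\rfloor$, the circuit $p$ has polynomial size. Exponentially larger deterministic circuits recover only about an $\varepsilon$ fraction of its advantage over the uniform distribution. This holds whether they are trained for joint or for conditional likelihood.

Compared with Leland and Choi (2025), the forced divergence rises from $\Omega(1)$ to $\Omega(n)$, the total variation distance from $1/16$ to $1-\varepsilon$, and the size bound from $2^{\Omega(\sqrt n)}$ to $2^{\Omega(n)}$. Our target circuit has polynomial rather than linear size. Both linear rates are optimal, since $U$ is always within $n$ bits and a decision tree of size $\mathcal O(2^n)$ is exact.

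By (a), the query has min-entropy at most $\log_2n$. The purely random solver of Shorvon et al. (2026) therefore needs only $\mathcal O(n\log\delta^{-1})$ samples on it. On this family, their decision to keep the unrestricted circuit and sample from it is provably the right one.

**Proof idea.** The supports of the components are almost disjoint, but determinism requires exact disjointness. A circuit that models $p$ well must devote separate parts of itself to different components. We show that the part serving one component cannot avoid the tiny overlaps with most of the others. To turn this into a bound, we use a measure of mass at most one on assignments that satisfy $t$ components at once. Each such part has at least about $t/2$ times as much mass under this measure as under $p$. The parts are disjoint, so together they cover only about $2/t$ of $p$.

**Corollary 2.1** (Threshold). *If $K=o(n/\log^2n)$, then for every fixed $\varepsilon>0$ and all large $n$, every polynomial-size $K$-mixture $p$ has a polynomial-size deterministic PC $\tilde p$ with $\mathrm{KL}(p\,\|\,\tilde p)\le\varepsilon n$. At $K=\lfloor n/\log_2n\rfloor$, there are a constant $c>0$ and polynomial-size $K$-mixtures $p$ for which $\mathrm{KL}(p\,\|\,\tilde p)\le cn$ requires deterministic size greater than $2^{cn}$.*

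For general sizes and fixed $\varepsilon,\delta$, the theorems place the transition at $K\log s\approx n$, up to a factor of $\log K$.

## 4 Discussion

The results have four limitations. First, a logarithmic factor separates the two regimes. Adaptive bandit algorithms remove this factor from the number of pulls, but a direct implementation would have to remember which blocks it had read, and that takes too many states.

Second, the constants are large and the hard instance is obtained by the probabilistic method. The ratio $|\mathbf Q|/n$ also shrinks with $\varepsilon$. We therefore report no experiments and make no claim about the size of the gap on current benchmarks.

Third, Thm. 1 preserves likelihood and need not preserve modes. It gives a model that fits the data almost as well as $p$ and whose own mode is tractable. It does not cover MAP with nuisance variables.

Finally, the ratio of conditional log-losses in Thm. 2 is unbounded, but the ratio of joint log-losses is a constant. We do not know whether the joint ratio can also be unbounded while $\mathrm{KL}(p\,\|\,\tilde p)=\Omega(n)$.

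## 5 Conclusion

Determinism can cost a probabilistic circuit nearly all of its predictive power, even after an exponential increase in size. For polynomial-size mixtures of structured circuits, this requires an almost linear number of decompositions. With fewer, a bandit compiled into the circuit achieves determinism at an arbitrarily small loss per variable. A natural next step is to find the corresponding threshold for circuits that choose among decompositions at many depths.

## A: Proofs

### Lemma 1 (Blocking)

**Proof.** Let $V$ be the set of variables not yet placed in a block, initially $\mathbf Z$. Start at the root of the vtree. Repeatedly move to a child containing at least half of the current node's variables from $V$, and stop at the first node whose leaf set $S$ has $|S\cap V|\le B$. Make $Y=S\cap V$ a block, remove it from $V$, and repeat. Every block except the last has more than $B/2$ variables, so $m\le2n/B+1\le3n/B$.

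Let $N_S$ be the set of circuit nodes with scope $S$, and let $p_u$ be the pmf at node $u$. For the block $Y$, define
$$\rho(\mathbf z_Y)=2^{-|Y|-1}+\frac1{2|N_S|}\sum_{u\in N_S}p_u(\mathbf z_Y).$$

Sample from $p$ top-down, choosing one child at each sum node and both children at each product node. Since the circuit is structured, this process always reaches a first node $u\in N_S$. Given $u$, the variables in $S$ have law $p_u$ and are independent of the other variables. Hence, whenever $p(\mathbf z)>0$,
$$p(\mathbf z_Y\mid\mathbf z_{V\setminus Y})\le\max_{u\in N_S}p_u(\mathbf z_Y)\le2s\,\rho(\mathbf z_Y).$$
Multiplying over the blocks gives the claim by the chain rule. Each table entry is an average of marginals, which gives the running time. $\Box$

### Theorem 1 (PAC determinization)

**Proof.** Choose $c_0$ small enough that the hypothesis implies $6KTB\le\varepsilon n$. In particular, $B\le n$.

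**Structure.** The score of arm $j$ depends only on variables that lie in its drawn blocks and outside $W_{-j}$. These sets are disjoint for different arms. We can therefore compute $\hat\jmath$ by a layered decision diagram that reads each variable of $W$ once.

The diagram goes arm by arm and block by block. A block drawn several times is read once and counted with multiplicity. Variables shared between arms are read last and ignored. A state records the best arm so far, its score, the partial score of the current arm, and the bits read in the current block. Since $\rho_{j\ell}$ is at least half the uniform pmf, each $c_{j\ell}$ is an integer in $[0,B+1]$. Each layer thus has $\mathcal O(KT^2B^22^B)=\mathcal O(n^22^B)$ states.

Turn each nonterminal state into a sum node with two children of weight $1/2$. Each child is the product of an indicator for the next bit and the successor state. Replace the terminal state for arm $j$ by the product of the marginals of $\rho_{j\ell}$ on $Y_{j\ell}\setminus W$, each written as a decision tree. The result is a deterministic PC for $\tilde p$ of size $\mathcal O(n^32^B)$. Since $s\ge n$, this proves (a).

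**Likelihood.** Fix $\mathbf z$ and put $L_j=\sum_\ell c_{j\ell}(\mathbf z)$. A marginal probability is at least the joint probability, so Lemma 1 gives
$$L_j\le-\log_2p_j(\mathbf z)+m\log_2(2s)+m+|W|\le-\log_2p_j(\mathbf z)+\varepsilon n/3+KTB.\tag{2}$$

For $j=\hat\jmath$ we have
$$-\log_2\tilde p(\mathbf z)=\sum_\ell\Big(|Y_{j\ell}\cap W|-\log_2\rho_{j\ell}(\mathbf z_{Y_{j\ell}\setminus W})\Big).\tag{3}$$
An undrawn block meets $W$ only in $W_{-j}$, so it contributes at most $c_{j\ell}(\mathbf z)$. A drawn block lies inside $W$, so it contributes at most $B$. Therefore $-\log_2\tilde p(\mathbf z)\le L_{\hat\jmath}+TB$.

Condition on the draws for all arms other than $j$. This fixes $W_{-j}$ and all the costs $c_{j\ell}$. The rescaled score $\hat L_j=\frac mT\sum_ic_{j\ell_{ji}}(\mathbf z)$ is then an average of $T$ independent variables in $[0,6n]$ with mean $L_j$. By Hoeffding's inequality,
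$$\Pr\big(|\hat L_j-L_j|>\varepsilon n/6\big)\le2\exp(-T\varepsilon^2/648)\le\delta/K.$$
So $L_{\hat\jmath}\le\min_jL_j+\varepsilon n/3$ with probability at least $1-\delta$. Combining this with (2), $\max_jp_j(\mathbf z)\ge p(\mathbf z)$ and $(K+1)TB\le\varepsilon n/3$ proves (b).

**Log-loss.** Each nonempty block contributes at most $|Y_{j\ell}|+1$ to (3), so $-\log_2\tilde p(\mathbf z)\le2n$ always. By (b),
$$\mathbb E[-\log_2\tilde p(\mathbf z)]\le-\log_2p(\mathbf z)+\varepsilon n+2\delta n.$$
Averaging over $\mathbf z\sim D$ proves (c). $\Box$

### Theorem 2 (Price of determinism)

We construct the model, bound the mass it gives to a rectangle, and then cover the well-predicted assignments by disjoint rectangles. Throughout, $n$ is sufficiently large in terms of $\varepsilon$.

**Construction.** Define the constants
$$t=\lceil8/\varepsilon\rceil,\quad\xi=\frac1{12t},\quad\lambda=4^{-t},\quad\beta=\frac\lambda{100},\quad\gamma=\frac{\beta\lambda}2,\quad\theta=\frac\gamma t,\quad c=\frac{\varepsilon\theta}{64}.$$
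Take $C\ge400/(\xi\lambda^2)$, and set
$$b=\Big\lceil\frac{100\,n}{\xi\lambda K}\Big\rceil,\quad m=\Big\lfloor\frac n{2b}\Big\rfloor,\quad a=\lfloor\theta b\rfloor,\quad r=ma,\quad\sigma=2^{1+a-\lambda b/24}.$$
The assumed range of $K$ gives
$$100\log_2n\le\lambda b,\qquad b\le\lambda n/3,\qquad t\le\xi K,\qquad\theta n/8\le r\le\theta n/2.$$
Since $a\le\beta b$, we have $\sigma2^{\beta b}\le2^{1-\lambda b/50}\le2/n^2$, and hence
$$(1+\sigma2^{\beta b})^m\le1+\xi.\tag{4}$$

Let $\mathbf Q$ consist of $m$ groups of $a$ bits, and let $\mathbf E$ consist of the other $n-r$ variables. Fix a table $F:\{0,1\}^b\to\{0,1\}^a$. Component $j$ has disjoint blocks $Y_{j1},\dots,Y_{jm}\subseteq\mathbf E$ of size $b$, and masks $w_{j\ell}\in\{0,1\}^a$. Let $A_j$ be the set of assignments satisfying (1) for all $\ell$. Let $p_j$ be uniform on $A_j$, and put $p=K^{-1}\sum_jp_j$.

Each $p_j$ is a product of uniform bits and $m$ tables, each with $2^b$ atoms. It is structured for any vtree that contains each table's variables as a subtree. The total size is $\mathcal O(n^22^b)\le2^{Cn/K}$. Given $\mathbf e$, each component determines $\mathbf q$. This proves (a), however the table, blocks and masks are chosen.

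For a set $S$ of assignments, write $\langle S,f\rangle=2^{-n}\sum_{\mathbf z\in S}f(\mathbf z)$. Let $\phi_j=2^r\mathbf 1_{A_j}$, so that $p_j(S)=\langle S,\phi_j\rangle$. With $g_w(y):=2^a\mathbf 1[F(y)=w]-1$, we have
$$\phi_j=\prod_{\ell=1}^m(1+g_{j\ell}),\qquad g_{j\ell}(\mathbf z):=g_{\mathbf q_\ell\oplus w_{j\ell}}(\mathbf e_{Y_{j\ell}}).\tag{5}$$
Define the *overlap measure*
$$\nu(S)=K^{-t}\sum_{j_1,\dots,j_t\text{ distinct}}\langle S,\phi_{j_1}\cdots\phi_{j_t}\rangle.$$

For a function $g(u,v)$ of two bit strings, let $\|g\|$ be the maximum of $|\mathbb E[f_1(u)g(u,v)f_2(v)]|$ subject to $\mathbb Ef_1^2\le1$ and $\mathbb Ef_2^2\le1$, with $u,v$ independent and uniform. This is a normalized spectral norm. It is multiplicative under tensor products, and the constant function $1$ has norm $1$.

We say that component $j$ *misses* a set $I\subseteq\mathbf E$ if one of its blocks has fewer than $\lambda b/4$ variables in $I$.

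**Lemma 2** (Design). *The table, blocks and masks can be chosen so that:*

*(i) If $J_1,J_2$ are disjoint sets of at least $\lambda b/4$ inputs of $F$, and the other inputs are fixed arbitrarily, then every $g_w$ has norm at most $\sigma$ as a function of $(y_{J_1},y_{J_2})$.*

*(ii) Every $I\subseteq\mathbf E$ with $|I|\ge\lambda n/2$ is missed by at most $\xi K$ components.*

*(iii) The total mass of $\nu$ is at most $1$.*

**Proof.** (i) This is a spectral form of the fact that random functions are two-source extractors (Chor and Goldreich, 1988). Choose $F$ uniformly at random, and fix $w$, $J_1$, $J_2$ and the other inputs. For $u\ne u'$, the quantity
$$k(u,u')=\mathbb E_v[g_w(u,v)\,g_w(u',v)]$$
is an average of at least $2^{\lambda b/4}$ independent variables with mean zero and absolute value at most $4^a$. By Hoeffding's inequality, $|k(u,u')|\le4^a2^{-\lambda b/12}$ except with probability $2\exp(-2^{\lambda b/12}/2)$. There are only $2^{\mathcal O(b)}$ such events, so some $F$ satisfies all these bounds.

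The squared norm $\|g_w\|^2$ is the top eigenvalue of the normalized Gram matrix $k$. Bounding it by the largest absolute row sum gives
$$\|g_w\|^2\le\max_u\mathbb E_{u'}|k(u,u')|\le4^a\big(2^{-\lambda b/4}+2^{-\lambda b/12}\big)\le\sigma^2.$$

(ii) Choose the disjoint blocks uniformly at random, independently for each component. A block contains at least $\lambda b/2$ variables of $I$ in expectation. The Chernoff bound applies to sampling without replacement (Hoeffding, 1963). A given component therefore misses $I$ with probability at most $ne^{-\lambda b/16}\le2^{-\lambda b/16}$. More than $\xi K$ components miss $I$ with probability at most $2^K2^{-\xi K\lambda b/16}\le2^{-5n}$. Take a union bound over $I$.

(iii) Fix the table and blocks, and choose the masks independently and uniformly. For each $\mathbf z$, the values $\phi_j(\mathbf z)$ are independent with mean $1$. The expected mass of $\nu$ is thus at most $1$. The masks do not affect (i) or (ii). $\Box$

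**Split sets.** Fix a design as in Lemma 2. Call a set $S$ of assignments *$\alpha$-split* if there are disjoint $I_1,I_2\subseteq\mathbf E$, each of size at least $\alpha n$, such that $S=S_1\cap S_2$, where membership in $S_1$ does not depend on $I_2$ and membership in $S_2$ does not depend on $I_1$. Such sets appear in lower bounds for branching programs (Borodin et al., 1993; Beame et al., 2003). They are useful here because the property survives intersection with any component.

**Lemma 3** (Closure). *If $S$ is $\alpha$-split with $\alpha\ge\lambda$, then $S\cap A_j$ is $(\alpha/3)$-split for every $j$.*

**Proof.** Treat each evidence variable outside the blocks of $j$ as an extra block with no constraint. Scan the blocks in any order. Stop as soon as the scanned blocks contain at least $\alpha n/3$ variables of $I_1$ or of $I_2$, say of $I_1$. They then contain at most $\alpha n/3+b\le2\alpha n/3$ variables of $I_2$.

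Let $I_1'$ be the scanned part of $I_1$ and $I_2'$ the unscanned part of $I_2$. Both have size at least $\alpha n/3$. Add the constraints (1) of the scanned blocks to $S_1$, and those of the other blocks to $S_2$. The first resulting set does not depend on $I_2'$, and the second does not depend on $I_1'$. $\Box$

The next lemma says that a large split set cannot avoid many components. Its proof uses the blockwise density method of Göös et al. (2016, 2017).

**Lemma 4** (Unavoidability). *If $S$ is $\lambda$-split and $G\subseteq[K]$ has $|G|\ge(1-3\xi)K$, then*
$$\frac1K\sum_{j\in G}\langle S,\phi_j\rangle\ \ge\ (1-6\xi)\,U(S)-2^{1-\gamma n}.$$

**Proof.** Fix all variables outside $I_1\cup I_2$, including all query variables. The resulting section of $S$ is a product $X_1\times X_2$ with $X_i\subseteq\{0,1\}^{I_i}$.

We cut each $X_i$ into pieces. Let $X$ be the part not yet removed, and continue while its density in $\{0,1\}^{I_i}$ is at least $2^{-\gamma n}$. Choose a largest set $J\subseteq I_i$ on which some pattern is shared by at least a $2^{-(1-\beta)|J|}$ fraction of $X$. The empty set qualifies, so $J$ exists. Remove the points with that pattern as one piece, and call $I_i'=I_i\setminus J$ its *free* variables. Each piece has two properties.

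- We have $2^{-(1-\beta)|J|}\le2^{\gamma n-|J|}$. Hence $|J|\le\gamma n/\beta=\lambda n/2$, and so $|I_i'|\ge\lambda n/2$.
- By maximality of $J$, every pattern on $J'\subseteq I_i'$ has probability at most $2^{-(1-\beta)|J'|}$ under the uniform distribution on the piece.

A *cell* is the product of a piece of $X_1$ and a piece of $X_2$, together with the fixed outside values. Over all sections, the cells are disjoint subsets of $S$, and they cover $S$ except for uniform measure at most $2^{1-\gamma n}$.

Fix a cell $\Gamma$ and a component $j$ that misses neither of its free sets. Let $L\subseteq[m]$ be nonempty. For a uniform point of $\Gamma$, let $f_i$ be the density, relative to uniform, of the variables of $I_i'$ that lie in the blocks indexed by $L$. The second property gives $\mathbb Ef_i^2\le\max f_i\le2^{\beta b|L|}$.

On $\Gamma$, the two free sets are independent and all other variables are constant. The blocks are disjoint, so $\prod_{\ell\in L}g_{j\ell}$ is a tensor product of functions covered by Lemma 2(i). Therefore
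$$\Big|\mathbb E_\Gamma\prod_{\ell\in L}g_{j\ell}\Big|\le(\sigma2^{\beta b})^{|L|}.$$
Expanding (5) and applying (4) gives $\mathbb E_\Gamma\phi_j\ge1-\xi$.

By Lemma 2(ii), this holds for at least $(1-5\xi)K$ indices in $G$. Hence $K^{-1}\sum_{j\in G}\langle\Gamma,\phi_j\rangle\ge(1-6\xi)U(\Gamma)$. Summing over cells proves the lemma. $\Box$

**Rectangles.** A *balanced rectangle* is a set $R=R_1\times R_2$, where $R_1\subseteq\{0,1\}^I$, $R_2\subseteq\{0,1\}^{\mathbf Z\setminus I}$ and $n/3\le|I|\le2n/3$. Different rectangles may use different sets $I$.

**Lemma 5** (Overlap inequality). *Every balanced rectangle $R$ satisfies*
$$p(R)\ \le\ \frac2t\,\nu(R)+2\sqrt{U(R)}+4t\,2^{-\gamma n/2}.$$

**Proof.** The sets $\mathbf E\cap I$ and $\mathbf E\setminus I$ each have at least $n/3-r\ge n/4$ variables, so $R$ is $(1/4)$-split. Let $N$ be the set of components that miss at least one of these two sets. By Lemma 2(ii), $|N|\le2\xi K$.

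First take $j\notin N$ and fix $\mathbf q$. View $\phi_j$ as a function of the two evidence sets. By (4), (5) and Lemma 2(i), its norm is at most $(1+\sigma)^m\le2$. The section of $R$ at $\mathbf q$ is a product set, of density $u_{\mathbf q}$ say. Taking $f_1,f_2$ to be the indicators of its two sides shows that $\mathbb E_{\mathbf e}[\mathbf 1_R\phi_j]\le2\sqrt{u_{\mathbf q}}$ for uniform $\mathbf e$. Averaging over $\mathbf q$ and using concavity gives
$$p_j(R)\le2\sqrt{U(R)}\qquad(j\notin N).\tag{6}$$

For the components in $N$, define
$$M_k=K^{-k}\sum_{j_1\in N}\ \sum_{\substack{j_2,\dots,j_k\notin N\\\text{distinct}}}\langle R,\phi_{j_1}\cdots\phi_{j_k}\rangle\qquad(1\le k\le t).$$
By (6), $p(R)\le M_1+2\sqrt{U(R)}$. In the definition of $\nu$, keep only the tuples with exactly one index in $N$. That index can occupy any of $t$ positions, so $\nu(R)\ge tM_t$.

It remains to compare $M_t$ with $M_1$. Let $k<t$ and fix a tuple in the sum defining $M_k$. By Lemma 3, the set $S=R\cap A_{j_1}\cap\dots\cap A_{j_k}$ is $(3^{-k}/4)$-split, and hence $\lambda$-split. The set $G=[K]\setminus(N\cup\{j_2,\dots,j_k\})$ has at least $(1-3\xi)K$ elements.

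Apply Lemma 4 to $S$ and $G$, and multiply by $2^{kr}\le2^{\gamma n/2}$. Since $\mathbf 1_R\phi_{j_1}\cdots\phi_{j_k}=2^{kr}\mathbf 1_S$, summing over the at most $K^k$ tuples gives
$$M_{k+1}\ge(1-6\xi)M_k-2^{1-\gamma n/2}.$$
As $(1-6\xi)^t\ge1/2$, we obtain $M_t\ge M_1/2-2t\,2^{-\gamma n/2}$. Thus $M_1\le2\nu(R)/t+4t\,2^{-\gamma n/2}$. $\Box$

**Deterministic circuits.** The last lemma adapts the usual product decomposition of a circuit (Martens and Medabalimi, 2014; Bova et al., 2016) to conditional probabilities. It is the only step that uses determinism.

**Lemma 6** (Disjoint cover). *Let $\tilde p$ be a deterministic PC of size $\tilde s$, and let*
$$H=\big\{(\mathbf e,\mathbf q):\tilde p(\mathbf q\mid\mathbf e)\ge2^{-(1-\varepsilon/2)r}\big\}.$$
*Then $H$ is covered by at most $\tilde s(r+1)$ pairwise disjoint balanced rectangles, each of uniform measure at most $2^{1-\varepsilon r/2}$.*

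**Proof.** Make all products binary. The circuit then has at most $\tilde s$ nodes. At each product node, designate a child of largest scope. Consider the paths from the root that take any child at sum nodes, take the designated child at product nodes, and stop at the first node $v$ whose scope $I_v$ has size at most $2n/3$. Scope size falls by at most half in one step, so $|I_v|>n/3$.

Expanding the circuit along these paths writes $\tilde p$ as a sum with one term per path. A term is the pmf at the endpoint, multiplied by the weights on the path and by the other children of its product nodes. If a term is positive at $\mathbf z$, then so is every node on its path. Two distinct paths first diverge at a sum node, so determinism allows at most one positive term. Grouping terms by endpoint gives
$$\tilde p(\mathbf z)=\sum_vf_v(\mathbf z_{I_v})\,h_v(\mathbf z_{\mathbf Z\setminus I_v}),$$
with nonnegative factors, and with summands whose supports are disjoint.

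Let $\bar f_v$ be $f_v$ divided by its sum over the query variables in $I_v$, with the evidence held fixed and $0/0=0$. Define $\bar h_v$ in the same way. Both take values in $[0,1]$, and $\sum_{\mathbf q}\bar f_v\bar h_v\le1$ for every $\mathbf e$. Since $\tilde p(\mathbf e)\ge\sum_{\mathbf q}f_vh_v$, we have $\tilde p(\mathbf q\mid\mathbf e)\le\bar f_v\bar h_v$ on the support of the $v$th summand.

For $k=0,\dots,r$, define
$$R_{v,k}=\big\{2^{-k-1}<\bar f_v\le2^{-k}\big\}\times\big\{\bar h_v\ge2^{k-(1-\varepsilon/2)r}\big\}.$$
A point of $H$ in the support of the $v$th summand has $\bar f_v\ge2^{-r}$, so it lies in some $R_{v,k}$. Each $R_{v,k}$ is contained in the support of that summand, and different $k$ give different ranges of $\bar f_v$. The rectangles are therefore disjoint.

Finally, $\bar f_v\bar h_v>2^{-1-(1-\varepsilon/2)r}$ on $R_{v,k}$. So for each $\mathbf e$, at most $2^{1+(1-\varepsilon/2)r}$ of the $2^r$ query values lie in $R_{v,k}$. $\Box$

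**Proof of (b) and (c).** Let $\tilde s\le2^{cn}$. Sum Lemma 5 over the rectangles of Lemma 6. They are disjoint, so their $\nu$-masses add to at most $1$ by Lemma 2(iii). Hence
$$p(H)\le\frac2t+2^{cn}(r+1)\big(4\cdot2^{-\varepsilon r/4}+4t\,2^{-\gamma n/2}\big)\le\frac\varepsilon2,$$
because $2/t\le\varepsilon/4$, and both $\varepsilon r/4$ and $\gamma n/2$ are at least $2cn$.

The loss $-\log_2\tilde p(\mathbf q\mid\mathbf e)$ is nonnegative everywhere and exceeds $(1-\varepsilon/2)r$ outside $H$. Its expectation is therefore at least $(1-\varepsilon/2)^2r\ge(1-\varepsilon)r$. This proves (b).

By the chain rule, $\mathrm{KL}(p\,\|\,\tilde p)$ is at least the expected divergence between the conditionals of $\mathbf Q$ given $\mathbf E$. By (a) and (b), this is at least $(1-\varepsilon)r-\log_2K$. Also, $p\le2^{r-n}$ gives $\mathrm{KL}(p\,\|\,U)\le r$.

Finally, each $\mathbf e$ has at most $K$ completions in the support of $p$. Thus
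$$\sum_{\mathbf z}\min\{p(\mathbf z),\tilde p(\mathbf z)\}\le p(H)+K\,2^{-(1-\varepsilon/2)r}\le\varepsilon,$$
so the total variation distance is at least $1-\varepsilon$. This completes the proof of Thm. 2. $\Box$

### Corollary 2.1 (Threshold)

**Proof.** If $s=n^{\mathcal O(1)}$ and $K=o(n/\log^2n)$, the hypothesis of Thm. 1 holds for large $n$ with tolerance and level both equal to $\varepsilon/3$. Part (c) with $D=p$ shows that some output of Alg. 1 has divergence at most $\varepsilon n$. For the second claim, apply Thm. 2(c) with $\varepsilon=1/2$ and $K=\lfloor n/\log_2n\rfloor$, and divide the resulting constant $c$ by $3$. $\Box$
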